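# The Optimal Sample Complexity of Rényi Differentially Private KL Divergence Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of releasing a probability vector that is close in KL divergence to an empirical distribution of sensitive data. Ponnoprat (2023) showed that the Dirichlet mechanism solves this task with $(\lambda,\varepsilon)$-Rényi differential privacy (RDP), and gave a sufficient sample size. We propose a new RDP mechanism and prove that its sample complexity is optimal among all mechanisms, up to an absolute constant, for every order $\lambda\in[1,\infty]$. For example, take $d$ categories, $\lambda=2$, $\varepsilon\le1$, error $\eta$ and failure probability $\gamma$. The earlier bound $O\big((d/\eta+\log(1/\gamma)/\eta^2)/\sqrt\varepsilon\big)$ becomes $\Theta\big((d/\sqrt\varepsilon+\log d\,\log\log(1/\gamma))/\eta\big)$. We also find the exact worst-case error distribution of the Dirichlet mechanism for every prior parameter $\alpha\ge1/2$, and show that no tuning in this range attains the optimal rate in general.

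## 1 Introduction

Fitting a discrete model by maximum likelihood amounts to minimizing $D_{\mathrm{KL}}(p\|y)$ over $y$, where $p$ is an empirical distribution. When $p$ is computed from personal records, it cannot be published exactly. How many records are needed before a private output $y$ can be nearly as good as $p$?

The difficulty is that the KL divergence punishes underestimation. Suppose that $g$ out of $N$ records fall in a category that the mechanism mistakes for an empty one. An output with error $\eta$ may only be able to afford probability about $\eta/d$ for each empty category. These records then cost about $(g/N)\log(gd/(N\eta))$, which can be much more than their mass $g/N$. A good mechanism must therefore control the typical size of its noise, and also the chance that the noise concentrates on a few coordinates.

Ponnoprat (2023) proposed to release one draw from $\operatorname{Dirichlet}(rf(x)+\alpha)$, where $f(x)$ is a vector of nonnegative statistics. That paper calibrates $r$ and $\alpha$ to a target RDP guarantee and proves a tail bound for the KL error. It leaves open whether the analysis is tight, and whether another mechanism can do better. We answer both questions.

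### 1.1 Overview of our results

**§3 Privacy.** We introduce the *tapered mechanism* (Algorithm 1). It draws Gaussian or Laplace noise and passes it through a randomized rejection test on a sorted $\ell^1$ norm. It is $(\lambda,\varepsilon)$-RDP for every $\lambda\in[1,\infty]$ (Theorem 1), and needs at most four draws on average.

**§4 Utility.** We bound its KL error (Theorem 2) and prove a matching lower bound for all RDP mechanisms (Theorem 3, the main result). The bounds agree up to an absolute constant, simultaneously in the dimension, the sensitivities, the accuracy, the confidence and both privacy parameters.

**§5 Comparison.** We replace the tail bound of Ponnoprat (2023) by an identity (Theorem 4), and its privacy bound by the exact value for $\lambda\ge2$ (Proposition 5). These determine the sample complexity of the best-tuned Dirichlet mechanism (Corollary 6).

### 1.2 Notations

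Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $S^{d-1}$ is the probability simplex. Logarithms are natural, and $t_+=\max\{t,0\}$. We write $\log^*t$ for the number of applications of $\log$ needed to bring $t$ to at most $1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

For $f:\mathcal X^N\to\mathbb R^d_{\ge0}$, let $N_f=\sum_if_i(x)$ be the *mass*, and let $\widetilde{f(x)}=f(x)/N_f$. We denote by $\Gamma_a$ a gamma variable with shape $a$ and rate $1$, or its law. Finally,
$$L=\log(1/\gamma),\qquad \rho=\lambda/(\lambda-1),$$
with $\rho=1$ when $\lambda=\infty$.

## 2 Background and related work

### 2.1 Privacy models

Datasets in $\mathcal X^N$ are *neighboring* if one is obtained from the other by replacing one record.

**Definition 2.1** (Mironov, 2017). For $1<\lambda<\infty$, let $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_P[(dP/dQ)^{\lambda-1}]$. Let $D_1=D_{\mathrm{KL}}$ and $D_\infty=\log\operatorname{ess\,sup}dP/dQ$. A mechanism $M$ is *$(\lambda,\varepsilon)$-RDP* if $D_\lambda(M(x)\|M(x'))\le\varepsilon$ for all neighboring $x,x'$.

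The case $\lambda=\infty$ is pure differential privacy. We use the following standard facts (van Erven and Harremoës, 2014; Mironov, 2017).

- $D_\lambda$ is nondecreasing in $\lambda$, additive over products, and does not increase under post-processing.
- At a fixed order, the budgets $\varepsilon$ add under adaptive composition.
- Adding i.i.d. $\mathcal N(0,s^2)$ noise to a statistic with $\ell^2$-sensitivity $\Delta_2$ is $(\lambda,\lambda\Delta_2^2/(2s^2))$-RDP.
- Adding i.i.d. Laplace noise of scale $s$ to a statistic with $\ell^1$-sensitivity $\Delta_1$ is $(\infty,\Delta_1/s)$-RDP.

We also need a form of group privacy, obtained by iterating a standard variational inequality.

**Lemma 1.** *Let $\lambda\in(1,\infty]$ and $D_\lambda(P_{i-1}\|P_i)\le\varepsilon$ for $i\in[g]$. For every distribution $Q$,*
$$D_{\mathrm{KL}}(Q\|P_g)\le\rho^gD_{\mathrm{KL}}(Q\|P_0)+\varepsilon\sum_{i=0}^{g-1}\rho^i.$$
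*In particular, $D_{\mathrm{KL}}(P_0\|P_g)\le eg\varepsilon$ when $g\le\lambda$.*

*Proof.* The Donsker–Varadhan inequality gives $\mathbb E_Q\log\frac{dP_{i-1}}{dP_i}\le\frac1{\lambda-1}D_{\mathrm{KL}}(Q\|P_{i-1})+\varepsilon$. Hence $D_{\mathrm{KL}}(Q\|P_i)\le\rho D_{\mathrm{KL}}(Q\|P_{i-1})+\varepsilon$, which is also clear for $\lambda=\infty$. Now iterate. For the last claim, take $Q=P_0$ and use $\rho^{g-1}\le e$. ∎

The last claim holds trivially for $\lambda=1$ as well.

### 2.2 The KL divergence between unnormalized vectors

Let $\ell(a,b)=a\log(a/b)-a+b$. Then $\ell(0,b)=b$ and $\ell(a,b)\ge(\sqrt a-\sqrt b)^2$. For nonnegative vectors $u,b$ with positive sums $n,n'$,
$$\sum_i\ell(u_i,b_i)=nD_{\mathrm{KL}}(u/n\,\|\,b/n')+\ell(n,n').\tag{1}$$
We will control this loss with the sorted $\ell^1$ norm (see Bogdan et al., 2015)
$$\|z\|_*=\sum_{i=1}^dw_i|z|_{(i)},\qquad w_i=\log(ed/i),$$
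where $|z|_{(1)}\ge\dots\ge|z|_{(d)}$ are the absolute values of the coordinates.

### 2.3 Polygamma functions

Let $\psi=(\log\Gamma)'$. The function $\psi'$ is decreasing and satisfies $1/t<\psi'(t)<1/t+1/t^2$. Gauss's integral for $\psi$ and Frullani's integral for the logarithm give, for $s,\alpha>0$,
$$\psi(s+\alpha)-\log s=\int_0^\infty e^{-sv}\,\frac{1-\varphi(v)}v\,dv,\qquad\varphi(v)=e^{-(\alpha-1/2)v}\frac{v/2}{\sinh(v/2)}.\tag{2}$$
When $\alpha\ge1/2$, the function $\varphi$ is decreasing on $[0,\infty)$.

### 2.4 Related work

Gohari et al. (2021) introduced a Dirichlet mechanism for approximate differential privacy, and Benvenuti et al. (2026) studied its KL accuracy on counts. The RDP bound of Ponnoprat (2023) was recently used by Rao et al. (2026). Geumlek et al. (2017) and Zhou and Liu (2026) computed Rényi divergences between neighboring posteriors, and the latter treat the categorical–Dirichlet pair. Proposition 5 is a computation of this kind, maximized over the $\ell^2$ and $\ell^\infty$ constraints.

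The closest optimality result we know of is due to Ye, Feldman and Talwar (2025). They estimate an unknown distribution from $n$ samples under differential privacy. They show that truncated Laplace counts attain the minimax expected KL error $\log(1+d/(\varepsilon n))$, and they prove instance-wise bounds. Our case of categorical data with $\lambda=\infty$ and constant $\gamma$ is the empirical analogue of their minimax rate, and our final smoothing step is similar to theirs. Theorem 3 determines the dependence on the Rényi order, the confidence and general sensitivities.

Without privacy, Mourtada (2025) obtained the optimal high-probability rate $(d+L\log d)/n$; see also van der Hoeven et al. (2025). Our second lower bound borrows from this line of work the idea of hiding mass in a neglected category.

The tapered mechanism also has precedents. Jiang et al. (2024) reweight noise toward a preferred region, and Awan and Rao (2023) study the privacy of rejection samplers. Bun et al. (2018) showed that noise with doubly exponential tails is compatible with bounded Rényi orders. Our acceptance probabilities follow the Bernoulli recursion that Harrison and Manurangsi (2026) use for partition selection, run backwards. Our contributions here are to bound the length of this recursion uniformly in $\lambda$, to apply it to a norm adapted to the KL loss, and to prove that the result is optimal.

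Our first lower bound uses the mutual information method (see Bun and Steinke, 2016). The proof of Theorem 4 uses the complete monotonicity technique for gamma ratios of Karp and Prilepkina (2016) and Berg, Çetinkaya and Karp (2021).

## 3 Main privacy mechanism

### 3.1 The tapered mechanism

Suppose that $\|f(x)-f(x')\|_j\le\Delta_j$ for $j\in\{1,2,\infty\}$ and all neighboring $x,x'$. After tightening any redundant bound, we may assume that
$$0<\Delta_\infty\le\Delta_2\le\Delta_1\le\sqrt d\,\Delta_2,\qquad\Delta_2^2\le\Delta_1\Delta_\infty.$$
Define
$$k=\frac{\Delta_1^2}{\Delta_2^2}\in[1,d],\qquad\omega=\log\frac{ed}k,\qquad\sigma=\min\Big\{\Delta_2\sqrt{\frac\lambda\varepsilon},\ \frac{\Delta_1}\varepsilon\Big\}.$$
Ponnoprat (2023) constrains only $\Delta_2$ and $\Delta_\infty$. This is the case $\Delta_1=\sqrt d\,\Delta_2$, where $\omega=1$. For *categorical data*, $f$ is the histogram of $x\in[d]^N$, so $(\Delta_1,\Delta_2,\Delta_\infty)=(2,\sqrt2,1)$ and $\omega\asymp\log d$.

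Let $\delta_\lambda(p\|q)$ denote $D_\lambda$ between Bernoulli distributions with means $p$ and $q$. As a function of $q\in(0,p]$, it decreases continuously and strictly from $\infty$ to $0$.

> **Algorithm 1: $(\lambda,\varepsilon)$-RDP tapered mechanism**
>
> **Input:** a dataset $x$ and a function $f$ with sensitivities $\Delta_1,\Delta_2$.
>
> **Parameters:** $\lambda\in[1,\infty]$, $\varepsilon>0$, $\gamma\in(0,1/4]$.
>
> 1. Set $\pi_0=1/2$, and let $\pi_{j+1}<\pi_j$ solve $\delta_\lambda(\pi_j\|\pi_{j+1})=\varepsilon/8$. Stop at the first index $J$ with $\pi_J\le\gamma/4$.
> 2. Set $R_0=52d\sigma$, $\Delta_*=3\omega\Delta_1$ and $R=R_0+J\Delta_*$.
> 3. Draw $Z\in\mathbb R^d$ with i.i.d. coordinates, using $\mathcal N(0,4\sigma^2)$ if $\sigma<\Delta_1/\varepsilon$ and $\operatorname{Laplace}(8\sigma)$ otherwise.
> 4. Let $j(Z)=\min\{J,\lceil(\|Z\|_*-R_0)_+/\Delta_*\rceil\}$. Accept $Z$ with probability $\pi_{j(Z)}$. Otherwise return to Line 3.
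> 5. Output $y\in S^{d-1}$ with $y_i\propto(f_i(x)+Z_i)_++R/d$.

The number $J$ is governed by the quantity
$$\tau=\underbrace{(\log^*L-\log^*\varepsilon)_+}_{\tau_1}+\underbrace{\frac{\log(1+T)}{\log\rho}}_{\tau_2},\qquad T=\frac L{1+\lambda\varepsilon}.\tag{3}$$
At the endpoints we take limits: $\tau_2=0$ for $\lambda=1$, and $\tau_2=L/\varepsilon$ for $\lambda=\infty$.

**Lemma 2.** *The sequence in Line 1 satisfies $\delta_\lambda(\pi_{j+1}\|\pi_j)\le\varepsilon/8$ for every $j<J$, and*
$$J\lesssim1+\min\{\sqrt{\lambda/\varepsilon},\,1/\varepsilon\}+\tau.$$

The proof is in Appendix A.

### 3.2 Privacy guarantee

**Theorem 1.** *The tapered mechanism satisfies $(\lambda,\varepsilon)$-RDP. Each draw is accepted with probability at least $1/4$.*

The proof is in Appendix B.

**Remark 1.** Lines 1–4 do not read the data, so the number of draws reveals nothing. The algorithm needs neither $N_f$ nor the target error $\eta$.

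**Remark 2.** The test is applied once, to the whole noise vector. For this reason the cost of high confidence is added to $d\sigma$ instead of multiplying it.

## 4 Utility

Call a mechanism *$(\eta,\gamma)$-accurate at $x$* if its output $y$ satisfies $\Pr[D_{\mathrm{KL}}(\widetilde{f(x)}\|y)>\eta]\le\gamma$.

**Theorem 2.** *Algorithm 1 is $(2R/N_f,\gamma)$-accurate at every $x$ with $N_f>0$, and $R\lesssim d\sigma+\omega\Delta_1(1+\tau)$. If $\varepsilon\le d/\omega$, then $R\lesssim d\sigma+\omega\Delta_1\tau$.*

The proof is in Appendix C.

Define the *sample complexity* $N^*$ as the infimum of all $n>0$ with the following property: every $f$ with the given sensitivities, on any space of datasets, has a $(\lambda,\varepsilon)$-RDP mechanism that is $(\eta,\gamma)$-accurate whenever $N_f\ge n$. Define $N^*_{\mathrm{cat}}$ in the same way, with $f$ restricted to histograms of categorical data, so that $N_f=N$.

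**Theorem 3.** *There is an absolute constant $\eta_0>0$ such that, for all $\lambda\in[1,\infty]$, $0<\varepsilon\le d/\omega$, $0<\eta\le\eta_0$ and $0<\gamma\le1/100$,*
$$N^*\asymp\frac1\eta\left(d\min\Big\{\Delta_2\sqrt{\frac\lambda\varepsilon},\frac{\Delta_1}\varepsilon\Big\}+\tau\,\Delta_1\log\frac{ed\Delta_2^2}{\Delta_1^2}\right).$$
*For categorical data and $\varepsilon\le1$,*
$$N^*_{\mathrm{cat}}\asymp\frac1\eta\left(d\min\Big\{\sqrt{\frac\lambda\varepsilon},\frac1\varepsilon\Big\}+\tau\log d\right).$$
*Algorithm 1 attains both rates. The lower bounds hold even when $N_f$ is constant and public.*

The upper bounds follow from Theorem 2, and the lower bounds are proved in Appendix D. The allowed range of $\varepsilon$ always contains $(0,1]$. In the setting of Ponnoprat (2023) it is $(0,d]$.

For categorical data with $\varepsilon\le1$, the theorem specializes as follows.

| Order | $\eta N^*_{\mathrm{cat}}$, up to constants |
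|---|---|
| $\lambda=1$ | $d/\sqrt\varepsilon+\log d\,\log^*L$ |
| $2\le\lambda\le1/\varepsilon$ | $d\sqrt{\lambda/\varepsilon}+\lambda\log d\,\log L$ |
| $\max\{2,1/\varepsilon\}\le\lambda<\infty$ | $d/\varepsilon+\lambda\log d\,\log(1+L/(\lambda\varepsilon))$ |
| $\lambda=\infty$ | $(d+L\log d)/\varepsilon$ |

## 5 Comparison with the Dirichlet mechanism

### 5.1 Exact guarantees

Let $q\sim\operatorname{Dirichlet}(\beta p+\alpha)$. Theorem 2 of Ponnoprat (2023) bounds $\Pr[D_{\mathrm{KL}}(p\|q)>\eta]$ by $\exp\big(-\beta\eta^2/(2(2+\eta)(4+3\eta))\big)$, provided that $\beta\ge d\alpha/(e^{\eta/2}-1)$. The worst case over $p$ can in fact be computed.

**Theorem 4.** *Let $\alpha\ge1/2$, $\beta>0$, $b=(d-1)\alpha$ and $B\sim\operatorname{Beta}(\beta+\alpha,b)$. For every $\eta>0$,*
$$\max_{p\in S^{d-1}}\Pr[D_{\mathrm{KL}}(p\|q)>\eta]=\Pr[B<e^{-\eta}],$$
*and the maximum is attained at the vertices of the simplex. Moreover,*
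$$\Pr[\Gamma_b>(\beta+d\alpha)\eta]\le\Pr[B<e^{-\eta}]\le\Pr[\Gamma_b>\beta\eta]\le2^be^{-\beta\eta/2}.\tag{4}$$

Thus the exponent is linear in $\eta$. The theorem covers the algorithm of Ponnoprat (2023), which always uses $\alpha\ge1$.

For privacy, define
$$G(t)=\log\frac{\Gamma(\alpha+t)}{\Gamma(\alpha)}+\frac1{\lambda-1}\log\frac{\Gamma(\alpha-(\lambda-1)t)}{\Gamma(\alpha)},$$
with $G(t)=\infty$ when $(\lambda-1)t\ge\alpha$.

**Proposition 5.** *Let $2\le\lambda<\infty$ and $r,\alpha>0$. Write $\Delta_2^2=m\Delta_\infty^2+\theta^2$, with $m$ an integer and $0\le\theta<\Delta_\infty$. A draw from $\operatorname{Dirichlet}(rf(x)+\alpha)$ is $(\lambda,\varepsilon_{\mathrm D})$-RDP, where*
$$\varepsilon_{\mathrm D}=mG(r\Delta_\infty)+G(r\theta).$$
*If $d>\lceil\Delta_2^2/\Delta_\infty^2\rceil$, no smaller value is valid for all $f$ with sensitivities $\Delta_2,\Delta_\infty$. When finite, $\varepsilon_{\mathrm D}$ is strictly below the bound $\frac12\lambda r^2\Delta_2^2\psi'(\alpha-(\lambda-1)r\Delta_\infty)$ of Ponnoprat (2023).*

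### 5.2 The best tuning

Consider either the class constrained only by $\Delta_2,\Delta_\infty$, or categorical data. Define $N_{\mathrm{Dir}}$ like $N^*$, but using the Dirichlet mechanism with the best fixed $r>0$ and $\alpha\ge1/2$.

**Corollary 6.** *For $2\le\lambda<\infty$, $\varepsilon>0$, $\eta\le\eta_0$ and $\gamma\le1/100$,*
$$N_{\mathrm{Dir}}\asymp\frac1\eta\left(d\lambda\Delta_\infty+\Delta_2\sqrt{\frac\lambda\varepsilon}\,\big(d+\sqrt{dL}\big)\right).$$

These three results are proved in Appendix E. For categorical data with $\lambda=2$ and $\varepsilon\le1$, we obtain the following comparison. The first row keeps track of $\gamma$ in the earlier tail bound.

| Mechanism | Sample size |
|---|---|
| Dirichlet, as analyzed by Ponnoprat (2023) | $O\big((d/\eta+L/\eta^2)/\sqrt\varepsilon\big)$ |
| Dirichlet, best tuning | $\Theta\big((d+\sqrt{dL})/(\eta\sqrt\varepsilon)\big)$ |
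| Algorithm 1, optimal over all mechanisms | $\Theta\big((d/\sqrt\varepsilon+\log d\,\log L)/\eta\big)$ |

For $\lambda\ge2$ and $\varepsilon\le1$, the Dirichlet mechanism is therefore rate-optimal on categorical data when $\lambda\varepsilon\lesssim1$ and $L\lesssim d$. At fixed $\gamma$, it loses a factor of order $\lambda\varepsilon$ when $\lambda\varepsilon\ge1$. With all other parameters fixed, it loses an unbounded factor as $\gamma\to0$.

## 6 Conclusion

The sample complexity of private KL divergence minimization is the sum of two terms. The first is the cost of ordinary noise in $d$ coordinates. The second is the cost of confidence, which grows like $\log^*(1/\gamma)$ at order $1$, like $\log\log(1/\gamma)$ at finite orders above $1$, and like $\log(1/\gamma)$ under pure privacy. The tapered mechanism attains both terms at once.

Sharp constants remain open. So does the low-privacy range $\varepsilon>d/\omega$, or $\varepsilon>1$ for categorical data.

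#### Broader Impact Statement

The constants in Algorithm 1 were chosen to keep the proofs short, and we have not run experiments. At moderate parameter values, a Dirichlet mechanism calibrated with Theorem 4 and Proposition 5 may be more accurate.

## A Proof of Lemma 2

Let $0<q<p\le1/2$, $z=\log(p/q)$ and $z'=\log\frac{1-q}{1-p}$. Since $p(1-p)\ge q(1-q)$, we have $z'\le z$. Put $\mu=\lambda-1$.

**The reverse direction.** For $1<\lambda<\infty$,
$$e^{\mu\delta_\lambda(p\|q)}-e^{\mu\delta_\lambda(q\|p)}=(p-q)\big(H(z)-H(z')\big),\qquad H(t)=\frac{\sinh((\lambda-\frac12)t)}{\sinh(t/2)}.$$
The function $H$ is increasing on $(0,\infty)$, because $t\coth t$ is. Hence $\delta_\lambda(q\|p)\le\delta_\lambda(p\|q)$. The orders $1$ and $\infty$ follow by taking limits.

**Three estimates.** To bound $J$, we analyze the recursion with $\varepsilon$ in place of $\varepsilon/8$. This affects only constants, since $\log(1+8T)\le8\log(1+T)$ and $\log^*(8t)\le\log^*t+2$. We use
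$$\delta_\lambda(p\|q)\le z,\qquad\delta_\lambda(p\|q)\le p\,\frac{e^{\mu z}-1}\mu,\qquad\delta_\lambda(p\|q)\le8\lambda pz^2\ \text{ if }\lambda z\le1.\tag{5}$$
Expressions at $\mu=0$ are understood as limits.

The first estimate is $\delta_\lambda\le\delta_\infty$. The second follows from $e^{\mu\delta_\lambda}\le pe^{\mu z}+1-p$. For the third, both likelihood ratios lie in $[e^{-z},e^z]$, where $t^{\lambda-2}\le e$. Taylor expansion of $t^\lambda$ at $1$ then gives
$$\delta_\lambda(p\|q)\le\frac{e\lambda}2\frac{(p-q)^2}{q(1-q)}\le e\lambda pe^z(1-e^{-z})^2\le e^2\lambda pz^2.$$

From now on, $p=\pi_j$ and $z=\log(\pi_j/\pi_{j+1})$. If $\lambda=\infty$, then $z=\varepsilon$ and $J\le1+2L/\varepsilon$. Assume that $\lambda<\infty$.

**Steps with $p>\lambda\varepsilon$.** These occur only if $\lambda\varepsilon<1$, in which case $\sqrt{\lambda/\varepsilon}<1/\varepsilon$. The third estimate in (5) gives $z\ge\sqrt{\varepsilon/(8\lambda p)}$. So each step decreases $\sqrt p$ by at least $\sqrt{\varepsilon/(128\lambda)}$, and there are at most $1+8\sqrt{\lambda/\varepsilon}$ such steps.

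**The remaining steps.** Let $p_*=\min\{1,\lambda\varepsilon\}$, $\bar\varepsilon=\varepsilon/p_*=\max\{\varepsilon,1/\lambda\}$ and $s=\log(p_*/p)\ge0$. Each step increases $s$ by $z$. The recursion has stopped once $s\ge2L$, because $\gamma^2\le\gamma/4$. By (5),
$$z\ge\frac1\mu\log(1+\mu\bar\varepsilon e^s)\qquad\text{and}\qquad z\ge\bar\varepsilon/2.\tag{6}$$
The second inequality follows from $z\ge\varepsilon$ if $\bar\varepsilon=\varepsilon$. Otherwise $\mu\bar\varepsilon<1$, and it follows from the first.

*Case 1: $\mu\ge1$.* Here $\mu\bar\varepsilon\ge1/2$. Since $\log(1+e^s/2)\ge s/3$, averaging the two bounds in (6) gives $z\ge(\mu\bar\varepsilon+s)/(6\mu)$. Each step therefore multiplies $\mu\bar\varepsilon+s$ by at least $1+1/(6\mu)\ge\rho^{1/6}$. As $\mu\bar\varepsilon\ge(1+\lambda\varepsilon)/4$, the number of steps is at most $1+6\log(1+8T)/\log\rho\lesssim1+\tau_2$.

*Case 2: $\mu<1$.* Here $\bar\varepsilon\ge1/2$. Separating the cases $\mu\bar\varepsilon e^{s/2}\le1$ and $\mu\bar\varepsilon e^{s/2}>1$ in (6) gives
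$$z\ge\min\{e^{s/2}/4,\ s/(2\mu)\}.$$
After 48 steps, $s\ge24\bar\varepsilon\ge12$. Every later step is of one of two kinds.

- If $z\ge e^{s/2}/4$, then $s/4$ is replaced by at least $e^{s/4}$, so $\log^*(s/4)$ increases. This quantity is at least $\log^*\varepsilon$, and is at most $\log^*L$ until the recursion stops. There are at most $1+\tau_1$ such steps.
- Otherwise $\mu>0$, and $s$ is multiplied by at least $1+1/(2\mu)\ge\sqrt\rho$. Since $4\bar\varepsilon\ge1+\lambda\varepsilon$, there are at most $1+2\tau_2$ such steps.

Adding the counts proves the lemma. ∎

## B Proof of Theorem 1

**Sensitivity of the norm.** Let $v=f(x)-f(x')$ for neighboring $x,x'$. We have $w_i=\omega+\log(k/i)$ and $\sum_{i\le k}\log^2(k/i)\le\int_0^k\log^2(k/t)\,dt=2k$. By Cauchy–Schwarz,
$$\|v\|_*\le\omega\Delta_1+\sqrt{2k}\,\Delta_2=(\omega+\sqrt2)\Delta_1\le\Delta_*.\tag{7}$$

**Acceptance probability.** Similarly, $\sum_iw_i^2\le d\int_0^1\log^2(e/t)\,dt=5d$. Both noise distributions have variance at most $128\sigma^2$. Hence
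$$\mathbb E\|Z\|_*\le\sqrt{5d}\,\sqrt{128d}\,\sigma\le R_0/2.$$
By Markov's inequality, $j(Z)=0$ with probability at least $1/2$. The acceptance probability $a$ is therefore at least $1/4$. It does not depend on $x$.

**One round.** Consider the mechanism that performs a single draw and releases both $V=f(x)+Z$ and the acceptance bit. Releasing $V$ is $(\lambda,\varepsilon/8)$-RDP. Given $V$, the bit has mean $\pi_{j(V-f(x))}$. By (7), replacing $x$ by $x'$ changes this index by at most one. By Line 1 and Lemma 2, releasing the bit is $(\lambda,\varepsilon/8)$-RDP for each value of $V$. Adaptive composition shows that the laws $P,Q$ of the round under $x,x'$ satisfy $D_\lambda(P\|Q)\le\varepsilon/4$.

**Conditioning.** Let $D_{\mathrm{acc}}$ and $D_{\mathrm{rej}}$ be the order-$\lambda$ divergences between the laws conditioned on acceptance and on rejection. Acceptance has the same probability $a$ under $P$ and $Q$. So for $\mu=\lambda-1\in(0,\infty)$,
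$$e^{\mu D_\lambda(P\|Q)}=ae^{\mu D_{\mathrm{acc}}}+(1-a)e^{\mu D_{\mathrm{rej}}}\ge ae^{\mu D_{\mathrm{acc}}}+1-a\ge e^{a\mu D_{\mathrm{acc}}}.$$
Thus $D_{\mathrm{acc}}\le\varepsilon/(4a)\le\varepsilon$. The same bound follows from the chain rule for $\lambda=1$, and is immediate for $\lambda=\infty$. The output of Algorithm 1 is a fixed function of $V$ conditioned on acceptance, so it is $(\lambda,\varepsilon)$-RDP. ∎

## C Proof of the utility bound

If $\|Z\|_*>R$, then $j(Z)=J$. The accepted noise therefore satisfies $\|Z\|_*>R$ with probability at most $\pi_J/a\le\gamma$.

Suppose that $\|Z\|_*\le R$. Put $u=f(x)$, $s=R/d$ and $b_i=(u_i+Z_i)_++s$. Order the coordinates by decreasing $|Z_i|$, so that $|Z_i|\le R/i$.

If $b_i\ge u_i$, then $\ell(u_i,b_i)\le b_i-u_i\le|Z_i|+s$. If $b_i<u_i$, then $u_i-b_i\le|Z_i|$ and $b_i\ge s$, so
$$\ell(u_i,b_i)=\int_{b_i}^{u_i}\log\frac t{b_i}\,dt\le|Z_i|\log\Big(1+\frac{|Z_i|}s\Big)\le|Z_i|\log\Big(1+\frac di\Big).$$
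In both cases, $\ell(u_i,b_i)\le w_i|Z_i|+s$. By (1),
$$N_fD_{\mathrm{KL}}(\widetilde{f(x)}\|y)\le\|Z\|_*+ds\le2R.$$

It remains to bound $R$. We have $\omega\le d$ and $\omega\le2\sqrt{d/k}$, and the latter gives $\omega\Delta_1\le2\sqrt d\,\Delta_2$. Hence $\omega\Delta_1\min\{\sqrt{\lambda/\varepsilon},1/\varepsilon\}\le2d\sigma$, and Lemma 2 yields $R\lesssim d\sigma+\omega\Delta_1(1+\tau)$.

If $\varepsilon\le d/\omega$, then $\omega\Delta_1\le d\Delta_1/\varepsilon$ and $\sqrt d\le d\sqrt{\lambda/\varepsilon}$. Therefore
$$\omega\Delta_1\le2d\sigma,\tag{8}$$
which proves the last claim. ∎

## D Proof of the lower bound

We show that $N^*\gtrsim d\sigma/\eta$ and $N^*\gtrsim\omega\Delta_1\tau/\eta$.

Each construction below has a base mass $n_0$. For every $n\ge n_0$, it gives a function $f$ of constant mass $n$. We show that a private mechanism that is accurate at all datasets forces $n\eta\ge cn_0$, with $c>0$ absolute. For $\eta\le c/2$, the choice $n=n_0\lfloor c/(2\eta)\rfloor$ violates this condition, and so $N^*\gtrsim n_0/\eta$. We repeatedly use the following case of (1):
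$$nD_{\mathrm{KL}}(\widetilde{f(x)}\|y)=\sum_i\ell(f_i(x),ny_i).\tag{9}$$

Let $d_0=\lfloor d/2\rfloor\ge d/3$. We will choose an integer $\kappa$ with $k/3\le\kappa\le d_0$, and set $h=\Delta_1/(3\kappa)$. One record will affect at most $2\kappa$ coordinates, each by at most $h$. This respects the sensitivities, since
$$2\kappa h\le\Delta_1,\qquad2\kappa h^2\le\Delta_2^2,\qquad h\le\Delta_2^2/\Delta_1\le\Delta_\infty.$$
For categorical data with $\varepsilon\le1$, we will have $\kappa=1$, and we use $h=1$ instead. Then $n_0$ and the chosen $n$ are integers.

### D.1 The dimension term

**Case 1: $\varepsilon\le\max\{1,d_0/2\}$.**

*Parameters.* Take $\kappa=\lceil k/3\rceil$ if $\varepsilon\le1$, and $\kappa=\lceil\max\{k/3,2\varepsilon\}\rceil$ otherwise. Then $\kappa\le d_0$ and $\kappa\le\max\{k,3\varepsilon\}$.

If $\kappa<2e\varepsilon$, set $g=\nu=1$. Otherwise set $g=\lfloor\min\{\lambda,\kappa/(2e\varepsilon)\}\rfloor$, and let $\nu$ be the largest odd integer at most $\kappa/(2eg\varepsilon)$. In both cases $g\sqrt\nu\gtrsim\min\{\sqrt{\lambda\kappa/\varepsilon},\kappa/\varepsilon\}$. Hence
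$$hg\sqrt\nu\gtrsim\Delta_1\min\Big\{\sqrt{\frac\lambda{\kappa\varepsilon}},\frac1\varepsilon\Big\}\gtrsim\sigma.\tag{10}$$
Let $m$ be the largest odd integer at most $1+\sqrt\nu/100$, so that $m\ge\sqrt\nu/200$.

*The function.* Let $d_1=\kappa\lfloor d_0/\kappa\rfloor\ge d/6$, and split $[d_1]$ into blocks of size $\kappa$. Each block has $g\nu$ records, and each record holds one bit for every index of its block. Let $S_j$ be the sum of the bits for index $j$. Let $t_j$ be $S_j-g(\nu-m)/2$ clipped to $[0,gm]$. Set
$$f_{2j-1}=ht_j,\qquad f_{2j}=h(gm-t_j)\qquad(j\in[d_1]),$$
with all other coordinates zero. Then add $n-n_0$ to coordinate $d$, where $n_0=d_1hgm$. By (10), $n_0\gtrsim d\sigma$.

When $\kappa=h=1$, this is the histogram of a categorical dataset. Give index $j$ a row of $gm$ slots, of which the first $t_j$ hold $2j-1$ and the rest hold $2j$. Let the other $n-n_0$ slots hold $d$. One record changes at most one slot, so a private mechanism for categorical data yields one for $f$.

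*Information.* In each block, draw $\nu$ independent uniform strings from $\{0,1\}^\kappa$ and repeat each $g$ times. Call all these strings $X=(X_i)$, and let $Y$ be the output. By convexity, $I(X_i;Y\mid X_{-i})$ is at most the average KL divergence between the output laws for two independent values of $X_i$.

If $\kappa<2e\varepsilon$, this is at most $(1-2^{-\kappa})\varepsilon\le\kappa/2$, by the choice of $\kappa$. Otherwise it is at most $eg\varepsilon$, by Lemma 1. In either case it is at most $\kappa/(2\nu)$. There are $d_1\nu/\kappa$ independent strings, so
$$I(X;Y)\le\sum_iI(X_i;Y\mid X_{-i})\le d_1/2.$$

The variables $B_j=\mathbf 1\{S_j>g\nu/2\}$ are independent fair bits. Guess them by $\hat B_j=\mathbf 1\{nY_{2j-1}\ge hgm/2\}$. By Fano's inequality and concavity, the average error probability has binary entropy at least $\log2-1/2>0.19$. The binary entropy of $0.04$ is below $0.17$, so the average error probability exceeds $0.04$.

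*Loss.* Every atom of $\operatorname{Binomial}(\nu,1/2)$ is at most $1/\sqrt\nu$. Thus $t_j=gmB_j$ except with probability at most $(m-1)/\sqrt\nu\le0.01$. The expected number of indices with both $t_j=gmB_j$ and $\hat B_j\ne B_j$ is therefore at least $0.03d_1$. Each such index contributes at least $(1-1/\sqrt2)^2hgm\ge hgm/12$ to (9). Accuracy implies
$$0.03d_1\le\gamma d_1+\frac{12n\eta}{hgm},$$
and so $n\eta\ge n_0/600$.

**Case 2: $\max\{1,d_0/2\}<\varepsilon\le d$.**

Here $d\sigma\le6\Delta_1$. Take $\kappa=d_0$ and a single record $X$, uniform on $\{0,\dots,63\}^{d_0}$. Set $f_{2j-1}=hX_j/63$ and $f_{2j}=h-f_{2j-1}$. Add $n-n_0$ to coordinate $d$, where $n_0=d_0h=\Delta_1/3\gtrsim d\sigma$.

The record consists of $6d_0$ fair bits, and $I(X;Y)\le\varepsilon\le3d_0$. Decode $X_j$ as the symbol nearest to $63nY_{2j-1}/h$. As in Case 1, the expected fraction of wrong bits exceeds $0.04$, and hence so does the expected fraction of wrong symbols. A wrong symbol has $|nY_{2j-1}-f_{2j-1}|\ge h/126$, so it contributes at least $(\sqrt{127/126}-1)^2h$ to (9). Since $\gamma\le0.01$, accuracy forces $n\eta\gtrsim d_0h=n_0$.

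### D.2 The confidence term

If $\tau\le18$, the claim follows from (8) and Section D.1. Assume that $\tau>18$, and set
$$g=\max\{\lfloor\tau_2/4\rfloor,\ \lfloor\tau_1/2\rfloor-1\}\ge\tau/6-3/2\ge\tau/12.$$

*Likely events survive $g$ changes.* Let $P_0,\dots,P_g$ be the output laws along a path of neighboring datasets. We claim that
$$P_0(E)\ge1/e\quad\Longrightarrow\quad P_g(E)>\gamma.\tag{11}$$
Write $a_i=\log(1/P_i(E))$, so that $a_0\le1$. We must show that $a_g<L$.

Suppose first that $g=\lfloor\tau_2/4\rfloor$, so that $\lambda>1$. Apply Lemma 1 with $Q=P_0(\cdot\mid E)$, for which $D_{\mathrm{KL}}(Q\|P_0)=a_0$ and $D_{\mathrm{KL}}(Q\|P_g)\ge a_g$. For finite $\lambda$, we have $\rho^g\le(1+T)^{1/4}\le1+T/4$. Therefore
$$a_g\le\rho^g+(\lambda-1)\varepsilon(\rho^g-1)\le1+(1+\lambda\varepsilon)T/4=1+L/4<L.$$
For $\lambda=\infty$, we likewise get $a_g\le1+g\varepsilon\le1+L/4$.

Suppose next that $g=\lfloor\tau_1/2\rfloor-1$. Data processing gives $e^{-a_i}a_{i+1}-\log2\le D_{\mathrm{KL}}(P_i\|P_{i+1})\le\varepsilon$. So $b_i=\max\{a_i,1+\varepsilon\}$ satisfies $b_{i+1}\le b_ie^{b_i}\le\exp(\exp(b_i))$ and $b_0\le e^\varepsilon$. Hence
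$$\log^*a_g\le\log^*\varepsilon+1+2g<\log^*L.$$
This proves (11).

*The function.* Take $\kappa=\lceil k/3\rceil\le k$ and $q=\lfloor d_0/\kappa\rfloor\ge d/(6k)$. Choose disjoint sets $A_1,\dots,A_q\subseteq[d_0]$ of size $\kappa$, and let $A_0$ be the last $\kappa$ coordinates. For $x\in\{0,\dots,q\}^g$, set
$$f(x)=h\sum_{i=1}^g\mathbf 1_{A_{x_i}}+(n-n_0)\mathbf 1_{\{d\}},\qquad n_0=\kappa hg\gtrsim\Delta_1\tau.$$
When $\kappa=h=1$, this is the histogram of $g$ variable records and $n-g$ fixed records.

*Loss.* Write $y(A)=\sum_{i\in A}y_i$. At $x=(0,\dots,0)$, equation (9) shows that an output with error at most $\eta$ has $\sum_{j\ge1}y(A_j)\le\eta$. Then $y(A_j)\le2\eta/q$ for at least half of the $j\in[q]$. So for some fixed $j$, the event $E=\{y(A_j)\le2\eta/q\}$ has probability at least $(1-\gamma)/2\ge1/e$.

By (11), $E$ has probability greater than $\gamma$ at $x'=(j,\dots,j)$. Some $y\in E$ therefore has error at most $\eta$ at $x'$. By (9) and the log-sum inequality,
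$$n\eta\ge\ell(n_0,ny(A_j))\ge n_0\Big(\log\frac{n_0q}{2n\eta}-1\Big).$$
With $\xi=n\eta/n_0$, this says that $\xi e^\xi\ge q/(2e)$. Since $e^{2\xi}\ge1+\xi e^\xi$,
$$\xi\ge\frac12\log\Big(1+\frac d{12ek}\Big)\ge c\,\omega$$
for an absolute $c>0$. The choice $n=n_0\lfloor c\omega/(2\eta)\rfloor$ violates this inequality. Hence $N^*\gtrsim\omega\Delta_1\tau/\eta$, and the same holds for $N^*_{\mathrm{cat}}$. This completes the proof of Theorem 3. ∎

## E Proofs for the Dirichlet mechanism

### E.1 Proof of Theorem 4

Sums and products below run over the indices with $p_i>0$. Let $K=D_{\mathrm{KL}}(p\|q)$. For $t\ge0$, the Dirichlet moment formula gives
$$\mathbb Ee^{-tK}=\frac{\Gamma(\beta+d\alpha)}{\Gamma(\beta+t+d\alpha)}\prod_ip_i^{-tp_i}\frac{\Gamma((\beta+t)p_i+\alpha)}{\Gamma(\beta p_i+\alpha)}.$$
When $p$ is a vertex, $K$ has the law of $-\log B$. Dividing the formula at a vertex by the formula at a general $p$ gives
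$$\frac{\mathbb EB^t}{\mathbb Ee^{-tK}}=e^{-(\Phi(\beta+t)-\Phi(\beta))},\qquad\Phi(s)=\sum_i\big[\log\Gamma(sp_i+\alpha)-sp_i\log p_i\big]-\log\Gamma(s+\alpha).$$
Differentiate $\Phi$, apply (2), and rescale the integration variable in each term:
$$\Phi'(s)=\sum_ip_i\big[\psi(sp_i+\alpha)-\log(sp_i)\big]-\big[\psi(s+\alpha)-\log s\big]=\int_0^\infty e^{-sv}\frac{\chi(v)}v\,dv,$$
where $\chi(v)=\varphi(v)-\sum_ip_i\varphi(v/p_i)$. Since $\varphi$ is decreasing, $\chi\ge0$. Also, $\chi$ is bounded and is $O(v)$ near zero. Therefore
$$\Phi(\beta+t)-\Phi(\beta)=\int_0^\infty(1-e^{-tv})\frac{e^{-\beta v}\chi(v)}{v^2}\,dv.$$
By the Lévy–Khintchine formula, this equals $-\log\mathbb Ee^{-tW}$ for a random variable $W\ge0$. Take $W$ independent of $K$. Uniqueness of Laplace transforms shows that $K+W$ has the law of $-\log B$, which proves the identity.

For (4), note that $-\log B$ has density proportional to $e^{-(\beta+\alpha)v}(1-e^{-v})^{b-1}$. The function $U(v)=(1-e^{-v})/v$ has logarithmic derivative in $(-1/2,0)$.

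- The ratio of this density to that of $\Gamma_b/\beta$ is proportional to $e^{-\alpha v}U(v)^{b-1}$. It is decreasing, because $\alpha\ge1/2$.
- Its ratio to the density of $\Gamma_b/(\beta+d\alpha)$ is proportional to $e^{bv}U(v)^{b-1}$. It is increasing.

Monotone likelihood ratios imply stochastic ordering, which gives the first two inequalities. The last is Markov's inequality with $\mathbb Ee^{\Gamma_b/2}=2^b$. ∎

### E.2 Proof of Proposition 5

A vector of independent gamma variables splits into its sum and an independent Dirichlet vector. For parameter vectors $u,u'$ with sums $u_0,u_0'$, this gives
$$D_\lambda(\operatorname{Dirichlet}(u)\|\operatorname{Dirichlet}(u'))+D_\lambda(\Gamma_{u_0}\|\Gamma_{u_0'})=\sum_iD_\lambda(\Gamma_{u_i}\|\Gamma_{u_i'}).\tag{12}$$
Direct integration shows that $D_\lambda(\Gamma_a\|\Gamma_{a'})$ equals $\lambda(a-a')^2$ times the second divided difference of $\log\Gamma$ at the nodes $a'$, $a$ and $a+(\lambda-1)(a-a')$. It is infinite if the last node is not positive.

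This divided difference is an average of $\psi'/2$ between the nodes, and it decreases when any node increases. So if $a,a'\ge\alpha$ and $|a-a'|=t$, then
$$D_\lambda(\Gamma_a\|\Gamma_{a'})\le D_\lambda(\Gamma_\alpha\|\Gamma_{\alpha+t})=G(t).$$
For $0<(\lambda-1)t<\alpha$, we also get
$$G(t)<\tfrac12\lambda t^2\psi'(\alpha-(\lambda-1)t).\tag{13}$$
This proves the comparison with the earlier bound.

In the same range, the Taylor series of $\log\Gamma$ gives
$$G(t)=\sum_{j\ge2}\frac{\zeta(j,\alpha)}j\big((\lambda-1)^{j-1}+(-1)^j\big)t^j,\qquad\zeta(j,\alpha)=\sum_{i\ge0}(\alpha+i)^{-j}.\tag{14}$$
All coefficients are nonnegative for $\lambda\ge2$, so $s\mapsto G(r\sqrt s)$ is convex and increasing. Under the constraints $\|v\|_2\le\Delta_2$ and $\|v\|_\infty\le\Delta_\infty$, the sum $\sum_iG(r|v_i|)$ is therefore maximized at
$$v^*=(\Delta_\infty,\dots,\Delta_\infty,\theta,0,\dots,0),$$
with $m$ copies of $\Delta_\infty$. By (12), the mechanism is $(\lambda,\varepsilon_{\mathrm D})$-RDP.

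If $d>\lceil\Delta_2^2/\Delta_\infty^2\rceil$, then $v_d^*=0$. Take $f(x)=(0,\dots,0,n)$ and $f(x')=f(x)+v^*$. The right side of (12) equals $\varepsilon_{\mathrm D}$. The second term on the left tends to zero as $n\to\infty$, because $\psi'\to0$. So no smaller value is valid. ∎

### E.3 Proof of Corollary 6

Let $s=\Delta_2\sqrt{\lambda/\varepsilon}$.

**Upper bound.** Put $a=2\lambda\Delta_\infty+2s\sqrt{1+L/d}$, $r=a/(2s^2)$ and $\alpha=ra$. Then $\alpha\ge2$ and $(\lambda-1)r\Delta_\infty\le\alpha/2$. By (13) and $\psi'(\alpha/2)\le4/\alpha$,
$$\varepsilon_{\mathrm D}\le2\lambda r^2\Delta_2^2/\alpha=\varepsilon.$$
By (4) with $\beta=rN_f$, the mechanism is accurate once $\eta N_f\ge2(d\alpha+L)/r$. The right side is at most $2da+2s\sqrt{dL}$, which has the claimed order.

**Lower bound.** By (14), $G(t)\ge\lambda t^2/(2\alpha)$. We claim that privacy forces
$$\alpha/r>(\lambda-1)\Delta_\infty,\qquad\sqrt\alpha/r\gtrsim s.\tag{15}$$
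For the general class, apply the exactness statement of Proposition 5 with $\Delta_2^2$ replaced by $\min\{\Delta_2^2,(d-1)\Delta_\infty^2\}\ge\Delta_2^2/2$. For categorical data, apply (12) to the histograms $(0,\dots,0,N)$ and $(1,0,\dots,0,N-1)$, which gives $\varepsilon\ge G(r)$. In both cases (15) follows.

Now consider accuracy at a vertex. By (4), it requires $\Pr[\Gamma_b>(rN_f+d\alpha)\eta]\le\gamma$. Here $b\ge d\alpha/2\ge1/2$. The Paley–Zygmund inequality gives $\Pr[\Gamma_b>b/2]\ge1/12>\gamma$. Also, $\Gamma_b$ stochastically dominates $\Gamma_{1/2}$, which is half a squared standard Gaussian and has upper $\gamma$-quantile of order $L$. Hence
$$(rN_f+d\alpha)\eta\gtrsim d\alpha+L.$$
If $\eta_0$ is small enough, it follows that
$$\eta N_f\gtrsim\frac{d\alpha+L}r\gtrsim\frac{d\alpha}r+\big(d+\sqrt{dL}\big)\frac{\sqrt\alpha}r,$$
where we used $\alpha\ge1/2$ and $d\alpha+L\ge2\sqrt{d\alpha L}$. Substituting (15) finishes the proof. ∎
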